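# POINTWISE UNIVERSAL CONSISTENCY AND INCONSISTENCY OF AUTOMATIC LOCAL POLYNOMIAL REGRESSION ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local polynomial regression from independent and identically distributed data is studied without assumptions on the design measure. The kernel is nonnegative, Hölder continuous, compactly supported and positive at the origin. The degree is lowered when the smallest eigenvalue of the unnormalized local design matrix is below a threshold such as $(\log n)^3$. This estimate is shown to be strongly consistent, in $L_2$ and at almost every point, for *all* distributions with $\mathbf EY^2<\infty$. The bandwidth may depend arbitrarily on the data and the location, within deterministic bounds that satisfy the usual conditions up to a logarithmic factor. The proof extends the Lebesgue–Besicovitch differentiation theorem, for square integrable functions, from local averages to local least squares fits. For every positive degree, pointwise consistency can fail if the second moment is replaced by a lower one. In dimension at least two it can also fail if the eigenvalue test is omitted or the naive kernel is used, even for noiseless observations of a continuous function.

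*Key words and phrases:* Automatic bandwidth choice, differentiation of measures, local polynomial estimates, maximal inequality, pointwise consistency, universal consistency.

## 1. Introduction

### 1.1 *Nonparametric regression function estimation*

Suppose that $\mathcal D_n=((X_1,Y_1),\dots,(X_n,Y_n))$ consists of independent copies of a random vector $(X,Y)$ in $\mathbb R^d\times\mathbb R$. Write $\mu$ for the distribution of $X$ and $m(x)=\mathbf E\{Y\mid X=x\}$ for the regression function. An estimate $m_n(x)=m_n(x,\mathcal D_n)$ can be judged by its $L_2$ error $\int|m_n-m|^2d\mu$, which measures the quality of prediction on average. It can also be judged by its error at a given point $x$.

### 1.2 *Universal consistency*

We speak of **weak** or **strong universal consistency** if the $L_2$ error tends to zero in mean or almost surely, respectively, whenever $\mathbf EY^2<\infty$. We call an estimate **strongly pointwise consistent** for a given distribution if
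$$m_n(x)\to m(x)\quad\text{a.s. for }\mu\text{-almost all }x .$$

The theory of universal consistency began with Stone (1977). Kernel estimates were treated by Devroye and Wagner (1980) and Spiegelman and Sacks (1980). Pointwise results for arbitrary $\mu$ were obtained by Devroye (1981), Greblicki *et al.* (1984), Kozek *et al.* (1998) and Walk (2001); see also Györfi *et al.* (2002). These pointwise results concern averages with nonnegative weights. They rely on the Lebesgue–Besicovitch theorem, by which the $\mu$-averages of $m$ over shrinking balls around $x$ converge to $m(x)$ for $\mu$-almost all $x$.

### 1.3 *Automatic local polynomial estimates*

In applications the bandwidth is chosen from the data. Kohler *et al.* (2003) proved that for bounded $Y$ the kernel estimate is strongly consistent for every random bandwidth in $[h_{\min}(n),h_{\max}(n)]$, provided that $h_{\max}(n)\to0$ and $nh_{\min}^d(n)/\log n\to\infty$. Their proof gives pointwise consistency as well. So any bandwidth selector can be protected against the failure of the regularity assumptions under which it was derived.

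Many selectors, however, are designed for local polynomial fits and vary with $x$ (Cleveland (1979), Fan and Gijbels (1996), Chapter 4). We ask whether the same protection is available for them.

Let $\mathcal P_s$ be the space of polynomials on $\mathbb R^d$ of degree at most $s$. Let $v_s(u)$ be the vector of monomials in $\mathcal P_s$, starting with 1. For a kernel $K$ put $K_{x,h}(z)=K((z-x)/h)$. The ordinary local polynomial estimate is $m^{(s)}_{n,h}(x)=p(x)$, where $p\in\mathcal P_s$ minimizes
$$\sum_{i=1}^n|Y_i-p(X_i)|^2K_{x,h}(X_i).$$
Its design matrix is
$$G^{(s)}_n(x,h)=\sum_{i=1}^nK_{x,h}(X_i)\,v_s\Big(\frac{X_i-x}h\Big)v_s\Big(\frac{X_i-x}h\Big)^T ,$$
and we set $m^{(s)}_{n,h}(x)=0$ if this matrix is singular.

Fix a maximal degree $r$ and a threshold $\lambda_n$. Call a degree $s\le r$ *admissible* at $(x,h)$ if
$$\lambda_{\min}\big(G^{(s)}_n(x,h)\big)\ge\lambda_n. \tag{1.1}$$
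Eigenvalue tests of this kind appear, for example, in Audibert and Tsybakov (2007). Let $H_n(x)=H_n(x,\mathcal D_n)$ be a measurable bandwidth rule. Let $R_n(x)=R_n(x,\mathcal D_n)$ be any measurable choice of an admissible degree at $(x,H_n(x))$, for instance the largest one. The *automatic local polynomial estimate* is
$$m_n(x)=m^{(R_n(x))}_{n,H_n(x)}(x), \tag{1.2}$$
with $m_n(x)=0$ if no degree is admissible. Neither the responses nor the fitted polynomial are truncated.

The closest earlier results restrict either the fit or the distribution. Stone (1977) trimmed local linear weights so that they are dominated by nonnegative weights. Kohler (2002) proved universal $L_2$ consistency after imposing bounds on the coefficients of the polynomial. Dony *et al.* (2006) proved consistency uniformly in the bandwidth under regularity conditions that include a positive continuous design density. Gaïffas (2005) treated design densities that degenerate in a regularly varying way. Linke *et al.* (2022) studied a reweighted univariate local linear estimate of a continuous function.

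For arbitrary $\mu$ the weights of the fit have both signs, and (1.1) permits condition numbers of order $n/\lambda_n$. The Lebesgue–Besicovitch theorem then does not control the bias. We prove a differentiation theorem for local least squares fits with Hölder continuous kernels of compact support (Theorem 2.2). For such kernels, and suitable thresholds and bandwidth bounds, it yields the consistency of (1.2) in all the above senses under $\mathbf EY^2<\infty$ (Theorem 2.1). Theorem 2.3 shows that for $d\ge2$ the pointwise result of Kohler *et al.* (2003) does not extend to the ordinary estimate of any positive degree.

### 1.4 *Notation*

The Euclidean norm is $\|\cdot\|$, the unit vectors are $e_1,\dots,e_d$, and $S_{x,h}$ is the closed ball with center $x$ and radius $h$. The norm of $L_2(\mu)$ is $\|\cdot\|_\mu$, the indicator of $A$ is $I_A$, and $D=\dim\mathcal P_r$. Constants $c,c_1$ depend only on $d$, $r$, $K$ and the exponent $\gamma$ below, and $c$ may change from line to line. Measures are completed, so that suprema of Borel functions over bandwidths are measurable. A supremum over the empty set is zero.

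### 1.5 *Outline*

Section 2 contains the three theorems, and Sections 3 to 5 contain their proofs. Three standard results are collected in the Appendix.

## 2. Main results

We consider kernels $K:\mathbb R^d\to[0,1]$ such that, for some $C_K<\infty$ and $0<\beta\le1$,
$$K(0)>0,\qquad K(u)=0\ \text{ for }\|u\|\ge1,\qquad |K(u)-K(u')|\le C_K\|u-u'\|^\beta. \tag{2.1}$$
The Epanechnikov, triangular, biweight and tricube kernels are examples. Symmetry and monotonicity are not required.

**THEOREM 2.1.** *Let $d\ge1$ and $r\ge0$, and let $K$ satisfy (2.1). Assume that*
$$\lambda_n\ge(\log n)^\gamma\quad\text{for some }\gamma>2, \tag{2.2}$$
*and that $H_n(x)\in[h_{\min}(n),h_{\max}(n)]$ for all $x$, where the bounds are deterministic and*
$$h_{\max}(n)\to0,\qquad \frac{nh^d_{\min}(n)}{\lambda_n}\to\infty\qquad(n\to\infty). \tag{2.3}$$
*Then for every distribution of $(X,Y)$ with $\mathbf EY^2<\infty$ the estimate (1.2) satisfies*
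$$\mathbf E\int\sup_{n\ge N}|m_n(x)-m(x)|^2\mu(dx)\to0\qquad(N\to\infty). \tag{2.4}$$
*In particular, it is weakly and strongly universally consistent, and it is strongly pointwise consistent for all these distributions.*

The proof compares the estimate with its population version. For $f\in L_2(\mu)$ set
$$P_hf(x)=p(x),\qquad\text{where }p\in\mathcal P_r\text{ minimizes }\int|f-p|^2K_{x,h}\,d\mu .$$
By Lemma 3.1 below, all minimizers have the same value at $x$, except for $x$ in a $\mu$-null set that does not depend on $f$ or $h$. Outside this set $P_hf(x)$ is linear in $f$.

**THEOREM 2.2.** *Let $K$ satisfy (2.1). There is a constant $c=c(d,r,K)$ such that, for every probability measure $\mu$ on $\mathbb R^d$ and every $f\in L_2(\mu)$,*
$$\int\sup_{h>0}|P_hf|^2d\mu\le c\int f^2d\mu \tag{2.5}$$
*and*
$$\int\sup_{0<h\le\delta}|P_hf-f|^2d\mu\to0\qquad(\delta\to0). \tag{2.6}$$
*In particular, $P_hf(x)\to f(x)$ as $h\to0$ for $\mu$-almost all $x$.*

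To prove this we compare $P_hf$ with projections of $f$ onto piecewise polynomials on dyadic partitions. These projections satisfy a maximal inequality by the matrix-weighted Carleson embedding theorem of Culiuc and Treil (2019). We show that the comparison errors are square summable over the scales, whatever $\mu$ is. This step uses the continuity of $K$. For ordinary averages, such comparisons with a martingale are familiar from Jones *et al.* (1998).

The next theorem shows that the test (1.1), the continuity of $K$ and the second moment cannot be dropped from Theorem 2.1. We say that statistics $T_n(x)=T_n(x,\mathcal D_n)$ *blow up* if, for $\mu$-almost every $x$, there is a subsequence along which $T_n(x)\to\infty$ in probability.

**THEOREM 2.3.** *Let $r\ge1$.*

a) *Let $d\ge2$, let $K$ satisfy (2.1), and let $0<h_{\min}(n)\le h_{\max}(n)\to0$. There is a distribution with $X\in[0,1]^d$, $m$ continuous and $Y=m(X)$ for which the statistics*
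$$T_n(x)=\inf_{h\in[h_{\min}(n),h_{\max}(n)]}|m^{(r)}_{n,h}(x)| \tag{2.7}$$
*blow up.*

b) *Let $d\ge2$ and $K=I_{S_{0,1}}$. Let $0<h_n\to0$, $h_{n+1}/h_n\to1$ and $0\le\lambda_n=o(n)$. There is a distribution with $X\in[0,1]^d$, $m$ continuous and $Y=m(X)$ for which the statistics*
$$T_n(x)=|m^{(r)}_{n,h_n}(x)|\cdot I_{\{\lambda_{\min}(G_n^{(r)}(x,h_n))>\lambda_n\}} \tag{2.8}$$
*blow up.*

c) *Let $d\ge1$, let $K$ satisfy (2.1), and let $0<h_n\to0$, $0\le\lambda_n=o(n)$ and $1\le q<2$. There is a distribution with $\mathbf E|Y|^q<\infty$ for which the statistics (2.8) blow up.*

*Remark 1.* Because of the infimum in (2.7), no choice of bandwidth in the interval makes the ordinary estimate pointwise consistent in part a), even one that uses the true distribution. The blow-up occurs at nonsingular design matrices, so the convention for singular ones plays no role. In parts a) and b) the counterexamples contain a dense $G_\delta$ set of pairs $(\mu,m)$. Lemma 5.3 also shows that (2.5) is false for the naive kernel if $d\ge2$ and $r\ge1$.

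*Remark 2.* The test (1.1) is eventually inactive for absolutely continuous designs. Let $x$ be a Lebesgue point at which the density is positive. Then $\mathbf EG_n^{(r)}(x,h)/(nh^d)$ tends to a positive definite matrix as $h\to0$. By (2.2), (2.3) and Lemma 3.2, almost surely the degree $r$ is admissible at $(x,H_n(x))$ for all large $n$. If $R_n$ is the largest admissible degree, (1.2) then coincides with the ordinary estimate at $x$ and shares its pointwise limit theorems.

*Remark 3.* Compared with Theorem 2.1 of Kohler *et al.* (2003), our Theorem 2.1 allows every degree, unbounded responses and local bandwidths. It requires a larger power of $\log n$ and a different class of kernels. We do not determine the smallest possible $\lambda_n$, treat kernels with unbounded support, or decide whether parts a) and b) of Theorem 2.3 hold for $d=1$.

## 3. Proof of Theorem 2.1

Choose $b,\rho>0$ with $K\ge b$ on $S_{0,\rho}$. For $l\in\mathbb Z$ put $J_l=(2^{-l-1},2^{-l}]$, and let $\mathcal Q_l$ be a grid partition of $\mathbb R^d$ into cubes of diameter $\rho2^{-l-1}$. For $Q\in\mathcal Q_l$ let $Q^*$ be the set of points within distance $2^{-l}$ of $Q$. Then
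$$bI_Q\le K_{x,h}\le I_{Q^*}\quad(x\in Q\in\mathcal Q_l,\ h\in J_l),\qquad\sum_{Q\in\mathcal Q_l}I_{Q^*}\le c. \tag{3.1}$$

The first lemma is a form of the familiar fact that leverages sum to the dimension.

**LEMMA 3.1.** *There are functions $\Lambda_l\ge0$ with $\int_Q\Lambda_l\,d\mu\le D/b$ for all $Q\in\mathcal Q_l$ such that, for $\mu$-almost all $x$,*
$$p(x)^2\le\Lambda_l(x)\int p^2K_{x,h}\,d\mu\qquad(l\in\mathbb Z,\ h\in J_l,\ p\in\mathcal P_r).$$

PROOF OF LEMMA 3.1. For $Q\in\mathcal Q_l$ choose a basis $q_1,\dots,q_D$ of $\mathcal P_r$ whose first $k$ elements are orthonormal in $L_2(Q,\mu)$ and whose other elements vanish $\mu$-a.e. on $Q$. On $Q$ put $\Lambda_l=b^{-1}\sum_{i\le k}q_i^2$. At each $x\in Q$ where $q_{k+1},\dots,q_D$ vanish, the Cauchy–Schwarz inequality gives $p(x)^2\le b\Lambda_l(x)\int_Qp^2d\mu$. Now use (3.1) and the fact that there are countably many cubes. □

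We drop the index $r$ and write
$$B_n(x,h)=\sum_{i=1}^nK_{x,h}(X_i)\,v\Big(\frac{X_i-x}h\Big)Y_i,\qquad G=\frac1n\mathbf EG_n,\qquad B=\frac1n\mathbf EB_n .$$

**LEMMA 3.2.** *Let $\Omega_n$ be the event that*
$$|a^T(G_n(x,h)-nG(x,h))a|\le c_1\Big(\sqrt{n\,a^TG(x,h)a\,\log n}+\log n\Big) \tag{3.2}$$
*for all $x\in\mathbb R^d$, all $h\in[1/n,1]$ and all unit vectors $a\in\mathbb R^D$. For a suitable $c_1$ and all large $n$,*
$$\mathbf P\{\Omega_n^c\mid X_i,Y_i\}\le n^{-3}\qquad(i=1,\dots,n).$$

PROOF OF LEMMA 3.2. The quantity $a^TG_na$ is a sum of $n$ independent terms with values in $[0,D]$. Partition $\mathbb R^d$ into a grid of unit cubes $C$, and let $C'$ be the concentric closed cube of side 3. Call $C$ light if $\mu(C')\le n^{-6}$. The probability that $C'$ contains two observations for some light $C$ is at most
$$n^2\sum_{C\text{ light}}\mu(C')^2\le cn^{-4}.$$
If this does not happen, then for $x$ in a light cube both $a^TG_na$ and $na^TGa$ lie in $[0,D]$, so (3.2) holds.

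At most $cn^6$ cubes are not light. By (2.1), each term of $a^TG_n(x,h)a$ is Hölder continuous in $(x,h,a)$ on $h\ge1/n$, with a constant that is polynomial in $n$ and independent of $X_i$. Hence there are at most $n^c$ triples $(x,h,a)$ such that every triple with $x$ in one of these cubes can be replaced by one of them, changing each term by at most $1/n$. Apply Lemma A.1 to each of these triples, with $t$ a large multiple of $\log n$. This gives (3.2), with some constant, with probability at least $1-n^{-3}$.

Finally, apply this conclusion to the sample in which $X_i$ is replaced by an independent copy. That sample is independent of $(X_i,Y_i)$, and the replacement changes $a^TG_na$ by at most $D$. Increasing the constant by $D$ proves the lemma. □

Put $\sigma_Q=\mathbf E\{Y^2I_{Q^*}(X)\}$. By (3.1),
$$\sum_{Q\in\mathcal Q_l}\sigma_Q\le c\,\mathbf EY^2. \tag{3.3}$$

**LEMMA 3.3.** *For all $Q\in\mathcal Q_l$ and $N\ge1$,*
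$$\mathbf E\max_{n\le N}\ \sup_{x\in Q,\,h\in J_l}\|B_n(x,h)-nB(x,h)\|^2\le cN\sigma_Q .$$

PROOF OF LEMMA 3.3. The supremum of the norm is a submartingale in $n$. By Doob's inequality it suffices to consider $n=N$. The parameter $2^l(x,h)$ ranges over a set of diameter at most $c$. Each component of $K_{x,h}(X)v((X-x)/h)Y$ is bounded by $c|Y|I_{Q^*}(X)$ and is $\beta$-Hölder in this parameter with constant $c|Y|I_{Q^*}(X)$. Thus Lemma A.2 applies. □

PROOF OF THEOREM 2.1. We use Theorem 2.2, whose proof needs only (3.1) and Lemma 3.1 from this section. Let $\mathcal H_n(x)$ be the set of all $h\in[h_{\min}(n),h_{\max}(n)]$ with $\lambda_{\min}(G_n(x,h))\ge(\log n)^\gamma$. We first show that
$$\mathbf E\int\sup_{n\ge N}\ \sup_{h\in\mathcal H_n(x)}|m_{n,h}(x)-m(x)|^2\mu(dx)\to0. \tag{3.4}$$
It suffices to take $N=2^k$ with $k$ large. By (2.3) all bandwidths involved then lie in $[1/n,1]$.

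For $h\in\mathcal H_n(x)$ let $\theta_n=G_n^{-1}B_n$ be the vector of fitted coefficients. Its first component is $m_{n,h}(x)$. Since a least squares fit is a projection,
$$|m_{n,h}(x)|^2\le\|\theta_n\|^2\le\theta_n^TG_n\theta_n\le\sum_{i=1}^nY_i^2 .$$
By Lemma 3.2 the events $\Omega_n^c$ therefore contribute at most $2\,\mathbf EY^2\sum_{n\ge N}(n+1)n^{-3}$ to (3.4), and this tends to zero.

Now suppose that $\Omega_n$ occurs and $h\in\mathcal H_n(x)$. For a unit vector $a$ we have $a^TG_na\ge(\log n)^\gamma$. For large $n$, (3.2) then forces $na^TGa\ge\frac12(\log n)^\gamma$. Using (3.2) once more, we obtain in operator norm
$$\|G^{-1}\|\le\frac{2n}{(\log n)^\gamma},\qquad\big\|G^{-1/2}(G_n/n-G)G^{-1/2}\big\|\le c(\log n)^{(1-\gamma)/2}\le\frac12. \tag{3.5}$$
The first component of $\theta=G^{-1}B$ is $P_hm(x)$, and
$$\theta_n-\theta=(G_n/n)^{-1}\big[(B_n/n-B)-(G_n/n-G)\theta\big].$$
Let $h\in J_l$ and $x\in Q\in\mathcal Q_l$. Then $\theta^TG\theta\le\int m^2K_{x,h}d\mu\le\sigma_Q$. Lemma 3.1 and (3.5) give
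$$\begin{aligned}|m_{n,h}(x)-P_hm(x)|^2&\le\Lambda_l(x)\,\|G^{1/2}(\theta_n-\theta)\|^2\\&\le c\Lambda_l(x)\frac{\|B_n-nB\|^2}{n(\log n)^\gamma}+c\Lambda_l(x)\frac{\sigma_Q}{(\log n)^{\gamma-1}}.\end{aligned} \tag{3.6}$$

We take the supremum of each term over $n\ge2^k$ and $h\in[1/n,1]$, integrate over $x$ and take expectations. If $2^j\le n<2^{j+1}$, only the scales $0\le l\le j$ occur. By Lemmas 3.1 and 3.3 and by (3.3), the first term contributes at most
$$c\sum_{j\ge k}\sum_{l=0}^j\sum_{Q\in\mathcal Q_l}\frac{\sigma_Q}{j^\gamma}\le ck^{2-\gamma}\,\mathbf EY^2 .$$
At scale $l$ only sample sizes $n\ge2^{\max(k,l)}$ occur. So the second term contributes at most
$$c\sum_{l\ge0}\max(k,l)^{1-\gamma}\sum_{Q\in\mathcal Q_l}\sigma_Q\le ck^{2-\gamma}\,\mathbf EY^2 .$$
Both bounds tend to zero. Together with (2.6) for $f=m$ and $\delta=\sup_{n\ge N}h_{\max}(n)$, this proves (3.4).

The same argument applies to each degree $s\le r$. It remains to treat the case in which no degree is admissible. For every $h\ge h_{\min}(n)$,
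$$G_n^{(0)}(x,h)\ge b\cdot\#\{i\le n:X_i\in S_{x,\rho h_{\min}(n)}\}.$$
By Lemma A.3 and (2.3), the mean of this count divided by $\lambda_n$ tends to infinity for $\mu$-almost all $x$. For such $x$, Lemma A.1 with $t=2\log n$ and the Borel–Cantelli lemma show that almost surely degree 0 is admissible for all large $n$. By dominated convergence,
$$\mathbf E\int m(x)^2\,I_{\{\text{no degree is admissible at }(x,H_n(x))\text{ for some }n\ge N\}}\,\mu(dx)\to0 .$$
Adding this to (3.4) for $s=0,\dots,r$ gives (2.4). The integrand in (2.4) decreases in $N$, so the almost sure assertions follow. □

## 4. Proof of Theorem 2.2

We use the standard shifted dyadic partitions
$$\mathcal C_k^\tau=\big\{2^{-k}\big([0,1)^d+j+(-1)^k\tau\big):j\in\mathbb Z^d\big\},\qquad k\in\mathbb Z,\quad\tau\in\{0,1/3\}^d .$$
Since $3\tau\in\mathbb Z^d$, the partition $\mathcal C_{k+1}^\tau$ refines $\mathcal C_k^\tau$. In each coordinate, the division points of level $k$ for the two shifts are at least $2^{-k}/3$ apart. Consequently,
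$$\text{if }h\in J_l,\text{ then for some }\tau\text{ the ball }S_{x,h}\text{ lies in one cube of }\mathcal C^\tau_{l-3}. \tag{4.1}$$

Fix $\tau$. Let $\Pi_k=\Pi_k^\tau$ be the orthogonal projection in $L_2(\mu)$ onto the functions that agree with an element of $\mathcal P_r$ on each cube of $\mathcal C_k^\tau$. We always use a version of $\Pi_kf$ that is a polynomial on each cube. The ranges increase with $k$ and their union is dense. Hence $\Pi_kf\to f$ in $L_2(\mu)$, and the differences $\Delta_k=\Pi_{k+1}f-\Pi_kf$ satisfy
$$\sum_{k\in\mathbb Z}\|\Delta_k\|_\mu^2\le\|f\|_\mu^2. \tag{4.2}$$

The next lemma is a consequence of the theorem of Culiuc and Treil (2019). We include a direct proof, which follows their idea of introducing a parameter and removing it by polynomial extrapolation.

**LEMMA 4.1.** *For all $f\in L_2(\mu)$,*
$$\big\|\sup_k|\Pi_kf|\big\|_\mu\le(2D+2)^D\|f\|_\mu .$$

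PROOF OF LEMMA 4.1. By monotone convergence it suffices to treat finitely many levels $k_0\le k\le k_1$. We may also restrict attention to one cube $C_0$ of level $k_0$. For each subcube $C$ of these levels, let $A_C$ be the set of $x\in C$ at which $\max_k|\Pi_kf(x)|$ is first attained at the level of $C$. The sets $A_C$ partition $C_0$. Put $U_C=\bigcup_{C'\subseteq C}A_{C'}$.

For $t\ge0$ let $p_{C,t}\in\mathcal P_r$ minimize
$$F_C(p)=\int_C|f-p|^2d\mu+t\int_{U_C}p^2d\mu .$$
If $C$ is not of level $k_1$, then $F_C(p)$ equals $t\int_{A_C}p^2d\mu$ plus the sum of $F_{C'}(p)$ over the children $C'$ of $C$. Hence
$$\min F_C\ge t\int_{A_C}p_{C,t}^2\,d\mu+\sum_{C'\text{ child of }C}\min F_{C'} .$$
At level $k_1$ the same inequality holds with an empty sum. Iterating it yields
$$t\sum_C\int_{A_C}p_{C,t}^2\,d\mu\le\min F_{C_0}\le\int_{C_0}f^2d\mu. \tag{4.3}$$

We need to bound the sum in (4.3) at $t=0$. Regard $\mathcal P_r$ as a subspace of $L_2(C,\mu)$, and choose an orthonormal basis $(q_i)$ of it that is also orthogonal in $L_2(U_C,\mu)$. With $\vartheta_i=\int_{U_C}q_i^2d\mu\in[0,1]$,
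$$p_{C,t}=\sum_i\frac{\int_Cfq_i\,d\mu}{1+t\vartheta_i}\,q_i\qquad\mu\text{-a.e. on }C.$$
So $p_{C,t}\prod_i(1+t\vartheta_i)$ is a polynomial in $t$ of degree less than $D$, and its $D$-th difference at $t=0,1,\dots,D$ vanishes. This gives
$$|p_{C,0}|\le(D+1)^D\sum_{t=1}^D\binom Dt|p_{C,t}|\qquad\mu\text{-a.e. on }C.$$
Since $\max_k|\Pi_kf|=|p_{C,0}|$ a.e. on $A_C$, the assertion follows from Minkowski's inequality and (4.3). □

**LEMMA 4.2.** *Put $V_l(x)=V_l^\tau(x)=\sup_{h\in J_l}|P_h(f-\Pi_{l-3}f)(x)|$. Then*
$$\sum_{l\in\mathbb Z}\|V_l\|_\mu^2\le c\|f\|_\mu^2 .$$

PROOF OF LEMMA 4.2. Let $x\in Q\in\mathcal Q_l$, $h\in J_l$ and $w=K_{x,h}$. Let $p$ be a weighted least squares fit, with weight $w$, to $f-\Pi_{l-3}f=\sum_{k\ge l-3}\Delta_k$. The normal equations give
$$\int p^2w\,d\mu=\sum_{k\ge l-3}\int p\,\Delta_k\,w\,d\mu. \tag{4.4}$$

Let $w_k$ be the step function whose value on each cube of $\mathcal C_k^\tau$ is the infimum of $w$ over that cube. Then $pw_k$ lies in the range of $\Pi_k$, so it is orthogonal to $\Delta_k$. By (2.1) and (3.1),
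$$0\le w-w_k\le w\qquad\text{and}\qquad w-w_k\le c2^{-\beta(k-l)}I_{Q^*}.$$
Apply the Cauchy–Schwarz inequality with respect to $(w-w_k)d\mu$, and use one of these bounds in each factor:
$$\Big|\int p\Delta_kw\,d\mu\Big|=\Big|\int p\Delta_k(w-w_k)\,d\mu\Big|\le c2^{-\beta(k-l)/2}\Big(\int p^2w\,d\mu\Big)^{1/2}\|\Delta_kI_{Q^*}\|_\mu .$$
Insert this in (4.4) and apply the Cauchy–Schwarz inequality to the sum over $k$. We obtain
$$\int p^2w\,d\mu\le c\sum_{k\ge l-3}2^{-\beta(k-l)/2}\|\Delta_kI_{Q^*}\|_\mu^2 .$$
The right-hand side is the same for all $x\in Q$ and $h\in J_l$. Therefore Lemma 3.1 and (3.1) imply
$$\|V_l\|_\mu^2\le c\sum_{k\ge l-3}2^{-\beta(k-l)/2}\|\Delta_k\|_\mu^2 .$$
Sum over $l$ and use (4.2). □

PROOF OF THEOREM 2.2. Let $x$ lie outside the null set of Lemma 3.1, let $h\in J_l$, and choose $\tau$ as in (4.1). On $S_{x,h}$ the function $\Pi^\tau_{l-3}f$ is a single polynomial, so $P_h\Pi^\tau_{l-3}f(x)=\Pi^\tau_{l-3}f(x)$. Hence
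$$|P_hf(x)-f(x)|\le\sum_\tau\big(|\Pi^\tau_{l-3}f(x)-f(x)|+V_l^\tau(x)\big). \tag{4.5}$$
Lemmas 4.1 and 4.2 now give (2.5).

For $k\ge k_0$ we have $\Pi_kf-f=\Pi_kg-g$ with $g=f-\Pi_{k_0}f$. By Lemma 4.1,
$$\big\|\sup_{k\ge k_0}|\Pi_kf-f|\big\|_\mu\le c\|f-\Pi_{k_0}f\|_\mu\to0\qquad(k_0\to\infty).$$
Moreover $\|\sup_{l\ge l_0}V_l\|_\mu^2\le\sum_{l\ge l_0}\|V_l\|_\mu^2\to0$ as $l_0\to\infty$. With (4.5) this proves (2.6). □

## 5. Proof of Theorem 2.3

A category argument reduces the theorem to the construction of finitely supported distributions. For statistics $T_n$, a distribution $P$ of $(X,Y)$ and an integer $M\ge2$, put
$$A_M(P)=\big\{x:\ \mathbf P\{T_n(x,\mathcal D_n)>M\}>1-1/M\text{ for some }n\ge M\big\}.$$

**LEMMA 5.1.** *Let each $T_n$ be lower semicontinuous in $(x,\mathcal D_n)$. Let $\xi\mapsto P_\xi$ be a weakly continuous map from a complete metric space $\mathcal S$ to the distributions of $(X,Y)$, and let $\mu_\xi$ be the first marginal of $P_\xi$. Suppose that for every $M$ the set*
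$$O_M=\{\xi\in\mathcal S:\mu_\xi(A_M(P_\xi))>1-1/M\}$$
*is dense. Then the $T_n$ blow up for all $\xi$ in a dense $G_\delta$ set.*

PROOF OF LEMMA 5.1. The measure $\delta_x\otimes P_\xi^{\otimes n}$ depends weakly continuously on $(x,\xi)$. By the portmanteau theorem, the set $\{(x,\xi):x\in A_M(P_\xi)\}$ is open.

Given $\xi\in O_M$, choose a compact subset of $A_M(P_\xi)$ of measure greater than $1-1/M$. It has an open neighborhood $U$ that is contained in $A_M(P_{\xi'})$ for all $\xi'$ near $\xi$. Also $\mu_{\xi'}(U)>1-1/M$ for $\xi'$ near $\xi$. Thus $O_M$ is open, and $\bigcap_MO_M$ is a dense $G_\delta$ set by Baire's theorem.

The sets $A_M(P_\xi)$ decrease in $M$. For $\xi\in\bigcap_MO_M$ they therefore all have measure one. Every $x$ in their intersection has the required subsequence. □

For parts a) and b) we need a polynomial that takes very different values at two points. Let $d\ge2$ and $L>1$. Choose $a>0$ with $r!\,a^r=L$, and put
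$$\varphi(u)=\prod_{i=1}^r(u_2+iau_1).$$
Then $\varphi$ is homogeneous, $\varphi(e_1)=L$ and $\varphi(e_2)=1$. A polynomial in $\mathcal P_r$ that vanishes on $\{\varphi=0,\ u_1\ne0\}$ vanishes on $r$ distinct hyperplanes, so it is a constant multiple of $\varphi$. Since $\mathcal P_r$ has finite dimension, there is a finite set $F\subset\{\varphi=0,\ u_1\neq0\}$ such that
$$\{p\in\mathcal P_r:p=0\text{ on }F\}=\mathbb R\varphi. \tag{5.1}$$

The constructions use affine copies of $F$, called *anchors*, to force the shape of the fit. Each copy affects the fit at only one scale. In this way a single nonzero response causes large errors at many scales. We call a least squares problem *nondegenerate* if its quadratic part is positive definite on $\mathcal P_r$.

**LEMMA 5.2.** *Let $W\ge1$ and $t>0$. The problem of minimizing*
$$Wp(0)^2+(p(e_2)-1)^2+L^{-2}p(e_1)^2+\frac1t\sum_{u\in F}p(tu)^2 \tag{5.2}$$
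*over $\mathcal P_r$ is nondegenerate. Its solution $p_t$ satisfies $p_t(e_1)>L/4$ for all large $t$.*

PROOF OF LEMMA 5.2. Nondegeneracy follows from (5.1), homogeneity and $\varphi(e_2)\ne0$. Comparison with $p=0$ shows that the minimum is at most 1.

Write $p_t=\alpha_t\varphi+q_t$, where $q_t$ does not contain the monomial $u_2^r$. On such polynomials $(\sum_{u\in F}q(u)^2)^{1/2}$ is a norm, by (5.1). So the coefficients of $q_t(t\,\cdot)$ are $O(\sqrt t)$, and the nonconstant coefficients of $q_t$ tend to zero. Since $p_t(0)$ and $p_t(e_2)$ are bounded, $p_t$ stays bounded as $t\to\infty$, and its limit points have the form $\alpha_0+\alpha_1\varphi$.

For polynomials of this form the last term of (5.2) equals $|F|\alpha_0^2/t$, which tends to zero. Hence every limit point minimizes
$$W\alpha_0^2+(\alpha_0+\alpha_1-1)^2+L^{-2}y^2,\qquad y=\alpha_0+\alpha_1L .$$
The normal equations are $\alpha_0+\alpha_1-1=-y/L$ and $W\alpha_0=y/L-y/L^2$. They give
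$$y=\frac L{2+(1-1/L)^2/W}\ge\frac L3 .\qquad\square$$

**LEMMA 5.3.** *Let $d\ge2$, $r\ge1$, $L>1$ and $M\ge2$. There are a finitely supported probability measure $\nu$, a function $f$ with $|f|\le1$, and a set of test points of $\nu$-measure greater than $1-1/M$ with the following property. Each test point $x$ is the center of a ball $S_{x,h(x)}$, with no atom on its boundary, on which the least squares problem for $f$ and $\nu$ is nondegenerate and has a solution exceeding $L/4$ at $x$.*

PROOF OF LEMMA 5.3. Choose $N$ with $NL^{-2}/(2+NL^{-2})>1-1/M$. Let $R\ge3$ and $0<\kappa<1$. For $k=1,\dots,N$ put $s_k=R^k$ and $x_k=s_ke_1$, and define the ball
$$S_k=S_{x_k,\,s_k\sqrt{1-\kappa}}=\{z:\|z\|^2-2s_kz_1+\kappa s_k^2\le0\}.$$
For small $\kappa$, the interior of $S_k$ contains $z_0=e_1+e_2$ and $x_1,\dots,x_k$. The points $-e_1$ and $x_{k+1},\dots,x_N$ lie outside $S_k$.

At the point $s_k(\kappa e_1+\sqrt{\kappa-\kappa^2}\,e_2)$, the function defining $S_j$ has the value $\kappa(s_k-s_j)^2$. So this point lies on the boundary of $S_k$ and outside all the other balls. Within distance $\kappa$ of it, choose an interior point $a_k$ of $S_k$ that lies outside the other balls. Then $a_k\to0$ as $\kappa\to0$.

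Let $\Gamma_k=\operatorname{diag}(s_k,1,\dots,1)$. Take $\delta>0$ so small that, for each $k$, the anchors $a_k+\delta\Gamma_kF$ also lie in the interior of $S_k$ and outside the other balls. By (5.1), the polynomials vanishing on these anchors are the multiples of $\varphi_k(z)=\varphi(\Gamma_k^{-1}(z-a_k))$.

Give weight 1 to each of $z_0$ and $-e_1$, weight $L^{-2}$ to each test point $x_k$, and weight $W$ to each anchor. Put $f(z_0)=1$, $f(-e_1)=-1$ and $f=0$ elsewhere. Note that $f$ has mean zero. As $\kappa\to0$,
$$\varphi_k(z_0)\to\varphi(R^{-k}e_1+e_2)>0,\qquad\varphi_k(x_j)\to LR^{r(j-k)}. \tag{5.3}$$
So for small $\kappa$ the least squares problem on $S_k$ is nondegenerate. Its minimum is at most 1. As $W\to\infty$, its solution therefore stays bounded, tends to zero on the anchors, and converges to the best multiple of $\varphi_k$. The value of that multiple at $x_k$ is
$$\frac{\varphi_k(z_0)\varphi_k(x_k)}{\varphi_k(z_0)^2+L^{-2}\sum_{j\le k}\varphi_k(x_j)^2}.$$
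By (5.3) this tends to $L/2$ if first $\kappa\to0$ and then $R\to\infty$. Fix $R$, $\kappa$, $\delta$ and $W$, in this order, so that the fitted value at each $x_k$ exceeds $L/4$. Normalize the weights to total mass one. The anchors then have total mass $\pi<1$.

Now replace each anchor by a small similar copy of this whole configuration, including $f$, which carries the mass of that anchor. Since $f$ has mean zero on each copy, the normal equations on the old balls converge to their former versions as the copies shrink. So small copies preserve the required property of the old test points. The balls of the new test points meet only their own copy, so these points have the property too.

Repeat this step with the new anchors. With $j$ generations, the remaining anchors have mass $\pi^j$ and the test points have mass $(1-\pi^j)NL^{-2}/(2+NL^{-2})$. For large $j$ this exceeds $1-1/M$. □

PROOF OF THEOREM 2.3. In parts a) and b), let $\mathcal S$ be the space of pairs $(\mu,m)$, where $\mu$ is a probability measure on $[0,1]^d$ and $m$ is continuous on $[0,1]^d$. We use the Prokhorov metric for $\mu$ and the supremum norm for $m$. The associated distribution is that of $(X,m(X))$.

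Fix $M$. Pairs for which $\mu$ has finite support in $(0,1)^d$ and $m$ is constant near each atom are dense in $\mathcal S$. Take such a pair and $\varepsilon>0$, and choose $L>1$ with $\varepsilon L/4>M+\max|m|$. We spread the mass of each atom over a finite configuration in an arbitrarily small neighborhood of it. On this configuration we add $\varepsilon f$ to $m$, where $|f|\le1$, and we extend $f$ continuously with the same bound. All windows used will be so small that they meet only one configuration.

The fit is linear in the responses and reproduces constants. To prove that $O_M$ is dense, it therefore suffices to treat one atom, translated to the origin, with responses $f(X_i)$. We need test points that carry more than the fraction $1-1/M$ of its mass $\omega$. At each of them, for some $n\ge M$, we need $T_n>L/4$ with probability greater than $1-1/M$.

a) The set of $(x,\mathcal D_n)$ for which the design matrix is nonsingular for all $h\in[h_{\min}(n),h_{\max}(n)]$ is open. The statistic (2.7) is continuous on this set and zero outside it, so it is lower semicontinuous.

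Choose $N$ with $NL^{-2}/(3+NL^{-2})>1-1/M$. The configuration contains the points $0$ and $\eta e_2$, each with weight 1, and $N$ generations of further points. Generation $k$ consists of

- the test point $x_k=s_ke_1$, with weight $L^{-2}$;
- the anchors $t_k\Gamma_kF$, each with weight $1/t_k$, where now $\Gamma_k=\operatorname{diag}(s_k,\eta,\dots,\eta)$.

Put $f(\eta e_2)=1$ and $f=0$ at the other points. Distribute the mass $\omega$ in proportion to the weights. We shall have $t_k\ge N|F|$, so the total weight is at most $3+NL^{-2}$. Hence the test points carry enough mass. Moreover, the probability of each point divided by its weight lies between $\omega/(3+NL^{-2})$ and 1.

For $k=1,\dots,N$ we choose $t_k$, $n_k$ and $s_k$ as follows. The number $\eta>0$ is chosen last.

(i) Take $t_k\ge N|F|$ so large that Lemma 5.2 applies with $W=1+(N-k)L^{-2}$, and that $n_j|F|/t_k<1/(2MN)$ for all $j<k$. By continuity there is $\delta_k\in(0,1)$ such that both conclusions of Lemma 5.2 survive the following two changes. First, the weight $W$ is split into weight 1 at the origin and $N-k$ weights $L^{-2}$ at points of norm at most $\delta_k$. Second, each weight is multiplied by a factor in $[(1-\delta_k)^2,(1+\delta_k)^2]$.

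(ii) The points of earlier generations have nonzero first coordinates that do not depend on $\eta$. Let $\zeta_k>0$ be smaller than their absolute values and than the radius of the permitted neighborhood. Call $0$, $\eta e_2$, $x_k,\dots,x_N$ and the anchors of generation $k$ the *active* points. Take $n_k\ge M$ with $h_{\max}(n_k)<\zeta_k/2$. Take it also so large that, with probability greater than $1-1/(2M)$, the count of every active point among $X_1,\dots,X_{n_k}$ is within a factor $1\pm\delta_k$ of its expectation. By Chebyshev's inequality this can be done independently of the later choices.

(iii) Take $0<s_k<\zeta_k/2$ with $s_k\le\delta_js_j$ for all $j<k$. Take it also so small that, for all sufficiently small $\eta$,
$$|K_{x_k,h}(z)/K(0)-1|\le\delta_k$$
for all active points $z$ and all $h\ge h_{\min}(n_k)$. This is possible because $K$ is continuous and the later test points will lie between $0$ and $x_k$.

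Finally fix $\eta$ small enough for all $k$.

Consider the fit at $x_k$ with sample size $n_k$ and any $h\in[h_{\min}(n_k),h_{\max}(n_k)]$. Earlier generations lie outside the window. With probability greater than $1-1/M$, the counts satisfy (ii) and no anchor of a later generation has been observed. On this event only the active points enter the fit.

The space $\mathcal P_r$ is invariant under the change of variables $u=\Gamma_k^{-1}z$. This change maps $x_k$ to $e_1$, $\eta e_2$ to $e_2$, and the active anchors to $t_kF$. It maps the later test points to points of norm at most $\delta_k$. Up to a common factor, the least squares problem is thus one of the perturbations of (5.2) allowed in (i). It is nondegenerate and its fitted value at $x_k$ exceeds $L/4$, simultaneously for all $h$ in the compact interval. So $O_M$ is dense, and Lemma 5.1 proves a).

b) Replace (2.8) by zero if some $X_i$ lies on the boundary of $S_{x,h_n}$. This smaller statistic is lower semicontinuous. Use the configuration of Lemma 5.3, scaled by a factor $\delta$ and given mass $\omega$.

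Since $h_n\to0$ and $h_{n+1}/h_n\to1$, for each test point $x$ there are sample sizes $n=n(x,\delta)\to\infty$ with $h_n/\delta\to h(x)$ as $\delta\to0$. For small $\delta$, the window around $\delta x$ contains exactly the scaled atoms of $S_{x,h(x)}$, none of them on its boundary. By the law of large numbers, $G_n(\delta x,h_n)/n$ converges in probability to a positive definite matrix. Likewise the fitted value converges in probability to a number greater than $L/4$. As $\lambda_n=o(n)$, the eigenvalue condition holds with probability tending to one. So $O_M$ is dense, and Lemma 5.1 proves b).

c) Now (2.8) is itself lower semicontinuous. Let $\mathcal S$ be the space of distributions on $\mathbb R^d\times\mathbb R$ with finite $q$-th moment, with the Wasserstein metric of order $q$. This space is complete, and finitely supported distributions are dense in it (Villani (2009), Theorem 6.18). After a small perturbation their atoms have distinct $x$-coordinates. As before it suffices to treat one atom, translated to $(0,0)$, and to make the fit exceed an arbitrary level $M'$ in absolute value.

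Choose points $u_1,\dots,u_D$ on which interpolation from $\mathcal P_r$ is uniquely solvable, with Lagrange polynomials $\ell_1,\dots,\ell_D$. Each $\ell_i$ has degree exactly $r$. Otherwise its product with a nonzero affine function vanishing at $u_i$ would be a nonzero element of $\mathcal P_r$ vanishing at all the nodes. Hence there is a point $u_0$ such that each $g_i(t)=t^{-r}\ell_i(tu_0)$ has a nonzero limit as $t\to\infty$.

Give each of the test points $u_1,\dots,u_D$ weight 1 and response 0. Give $tu_0$ weight $t^{-2r}$ and response $Lt^r$. The fitted values $y_i$ at the test points minimize $\sum_iy_i^2+(\sum_ig_i(t)y_i-L)^2$, so
$$y_i=\frac{Lg_i(t)}{1+\sum_jg_j(t)^2}.$$
Choose $L$ such that all $|y_i|$ exceed $M'$ for all large $t$. Then fix $t$ so large that the test points carry more than the fraction $1-1/M$ of the weight, and that $t^{-2r}(Lt^r)^q$ is as small as we wish. This is possible because $q<2$.

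Scale the locations by $\delta h_n$, and distribute the mass of the atom in proportion to the weights. For a small fixed $\delta$ the kernel values are so close to $K(0)$ that the population fits still exceed $M'$ in absolute value. These kernel values do not depend on $n$. As $n\to\infty$, the law of large numbers shows, as in b), that (2.8) exceeds $M'$ at each test point with probability tending to one. For large $n$ the new distribution is close to the old one in $\mathcal S$. So $O_M$ is dense, and Lemma 5.1 proves c). □

## Appendix

### A. Some auxiliary results

The first lemma is a form of Bernstein's inequality; see Boucheron *et al.* (2013), Chapter 2.

**LEMMA A.1.** *Let $Z$ be a sum of independent random variables with values in $[0,A]$. For all $t>0$,*
$$\mathbf P\big\{|Z-\mathbf EZ|>\sqrt{2At\,\mathbf EZ}+At\big\}\le2e^{-t}.$$

The next lemma is a special case of Theorem 2.14.1 in van der Vaart and Wellner (1996). That theorem applies because the uniform covering numbers of the class grow polynomially.

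**LEMMA A.2.** *Let $\Theta\subset\mathbb R^k$ have diameter at most $A$, and let $0<\beta\le1$. Let $g$ and $g_\theta$ $(\theta\in\Theta)$ be measurable functions with $|g_\theta|\le g$ and $|g_\theta-g_{\theta'}|\le\|\theta-\theta'\|^\beta g$. For independent identically distributed $Z_1,\dots,Z_n$,*
$$\mathbf E\sup_{\theta\in\Theta}\Big|\sum_{i=1}^n\big(g_\theta(Z_i)-\mathbf Eg_\theta(Z_i)\big)\Big|^2\le C(k,A,\beta)\,n\,\mathbf Eg(Z_1)^2 ,$$
*provided the right-hand side is finite.*

**LEMMA A.3.** (Devroye (1981), proof of Lemma 2.2) *For every probability measure $\mu$ on $\mathbb R^d$,*
$$\liminf_{h\to0}\frac{\mu(S_{x,h})}{h^d}>0\qquad\text{for }\mu\text{-almost all }x.$$
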